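# Optimal Differential Privacy for Symbolic Systems and Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Word differential privacy protects a symbolic trajectory by making words within Hamming distance $k$ approximately indistinguishable. Several mechanisms provide it, and we determine how accurate such a mechanism can be. Over an unconstrained alphabet, we give an exactly optimal mechanism, which also runs online. For Markov chains, the released word must be a feasible trajectory. We give an efficient offline mechanism with error $O(\Delta e^{-\epsilon/k})$ per symbol, where $\Delta$ is the largest number of successors of a state. This doubles the worst-case exponent of the exponential and permute-and-flip mechanisms, and it is tight. For each irreducible chain with $\Delta\ge2$, we then show that the optimal offline error rate is $\Theta(e^{-\kappa\epsilon})$ as $\epsilon\to\infty$, where $\kappa=\min\{g/k,\lceil g/(2k)\rceil\}$ and $g$ is the length of the shortest detour in the chain. Finally, we find the optimal online error rate of each such chain, including its leading constant.

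## 1 Introduction

Routes through a road network, mode sequences of hybrid systems, and device logs are all words over a finite alphabet, and sharing them can expose the people who produced them. Chen, Leahy, Jones, and Hale [1], extending [2], developed differential privacy for such words. They gave offline and online mechanisms, first for arbitrary words and then for Markov chains, whose private trajectories must use only feasible transitions. Their offline mechanisms implement the exponential mechanism [3]. Benvenuti, Rao, and Hale [4] later reduced the offline error by using permute-and-flip [5].

These works analyze particular mechanisms and leave open the smallest error that privacy permits. This paper gives more accurate mechanisms under the same privacy definition, with lower bounds that apply to all mechanisms.

The first contribution is an exactly optimal mechanism for arbitrary words, for all parameters and every nondecreasing loss (Theorems 1 and 2).

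The second and main contribution concerns offline privacy for Markov chains. The exponential mechanism reserves half of its privacy budget for its normalizing constant. We recover almost all of that half by temporarily treating the transitions of the input as feasible (Theorem 3). We also determine the optimal error exponent of every irreducible chain (Theorem 4).

The third contribution is an online mechanism for Markov chains whose error rate has the optimal leading constant (Theorem 5).

The table summarizes the errors as $\epsilon\to\infty$. The last three rows are errors per symbol for long words.

| Setting | Mechanisms of [1], [4] | This paper (optimal) |
|---|---|---|
| Arbitrary words of fixed length | $\Theta(e^{-\epsilon/k})$ at best | $\Theta(e^{-\epsilon})$ |
| Offline, worst chain of degree $\Delta$ | $\Theta(\Delta e^{-\epsilon/(2k)})$ | $\Theta(\Delta e^{-\epsilon/k})$ |
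| Offline, a given chain | $\Theta(e^{-g\epsilon/(2k)})$ | $\Theta(e^{-\kappa\epsilon})$ |
| Online, a given chain | constant can be exponential in $c$ | $(c+o(1))e^{-\epsilon/k}$ |

Several earlier works are close to ours. For arbitrary words and $k=1$, the tradeoff between privacy and Hamming error is studied in [6], [7], and our first mechanism reduces to randomized response. It is shown in [6] that the factor of two in the exponential mechanism is unnecessary for arbitrary words, where the normalizing constant does not depend on the input. That argument fails for Markov chains. The general method for extending a private mechanism from a subset of inputs also costs a factor of two [8].

Our first mechanism adapts the staircase distribution of Geng and Viswanath [9] to Hamming space. Our second has a failure output, in the spirit of propose-test-release [10], and its analysis uses the counting method known as the Peierls argument. The parameter $g$ is the analog of the free distance of a convolutional code.

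Benvenuti and Hale [11] steer an online private trajectory toward the sensitive one along shortest paths and analyze its drift. Their main results use a different adjacency relation and error measure. Our third mechanism shares the idea of steering, but it steers by optimal meeting times, and we prove a matching lower bound.

Sections 2 and 3 give background and problem statements. Section 4 treats arbitrary words and Section 5 treats Markov chains. Section 6 gives examples, Section 7 concludes, and the appendices contain the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The $t$-th symbol of a word $x$ is $x_t$. Throughout, $\lambda=e^{-\epsilon/k}$.

## 2 Preliminaries on Symbolic Systems

The Hamming distance $d(x,y)$ counts the positions where $x$ and $y$ differ. A *burst* between $x$ and $y$ is a maximal interval of such positions.

Let $(S,P,s_0)$ be a finite Markov chain with initial state $s_0$. Set
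$$C(s)=\{s':P_{ss'}>0\},\qquad N(s)=|C(s)|,\qquad \Delta=\max_sN(s).$$
We assume $\Delta\ge2$, since otherwise there is only one trajectory. Every word $x\in S^n$ is given the extra symbol $x_0=s_0$. It is *feasible* if $x_t\in C(x_{t-1})$ for all $t\in[n]$, and $\mathcal L_n$ is the set of feasible words. If $x,y\in\mathcal L_n$, then resetting $y$ to $x$ on any union of bursts gives a feasible word.

For an irreducible chain, $\pi$ is the stationary distribution. For a path $v$, let $P(v)$ be the product of its transition probabilities.

**Definition 1 (Detours).** A *detour of length $j\ge1$* is an ordered pair of feasible paths $u_0\cdots u_{j+1}$ and $v_0\cdots v_{j+1}$ that agree at both ends and differ at all $j$ interior positions. For an irreducible chain, let $g$ be the least length of a detour, let $\mathcal D$ be the set of detours of length $g$, and let
$$\alpha=\sum_{(u,v)\in\mathcal D}\pi(v_0)P(v).$$

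Detours exist: take two closed walks that leave a state through different successors, and concatenate them in both orders. A burst between feasible words has length at least $g$ unless it contains position $n$.

## 3 Privacy Background and Problem Statements

### 3.1 Word Differential Privacy

Fix an alphabet $\Sigma$ of size $m\ge2$, integers $1\le k\le n$, and $\epsilon>0$. A mechanism $M$ is described by $p(y\mid x)=\mathbb P[M(x)=y]$.

**Definition 2 (Word Differential Privacy [1]).** Words $x,x'\in\Sigma^n$ are *adjacent* if $d(x,x')\le k$. A mechanism is *word $\epsilon$-differentially private*, or simply *private*, if $p(y\mid x)\le e^\epsilon p(y\mid x')$ for all adjacent $x,x'$ and all $y$.

Iterating this inequality gives, for all $x$ and $x'$,
$$p(y\mid x)\le e^{\epsilon\lceil d(x,x')/k\rceil}p(y\mid x')\le e^\epsilon\lambda^{-d(x,x')}p(y\mid x').\tag{1}$$

A mechanism is *online* if $y_t$ depends only on $x_1,\dots,x_t$ and internal randomness. For Markov chains we take $\Sigma=S$, so privacy is required for all adjacent inputs, feasible or not. The mechanisms of [1] meet this requirement, and our lower bounds use it.

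### 3.2 Problem Statements

**Problem 1.** Find offline and online private mechanisms on $\Sigma^n$ with the least worst-case expected error.

Let $X$ be a random trajectory of the chain. The *error rate* of a sequence of mechanisms $M_n:S^n\to\mathcal L_n$ is
$$\limsup_{n\to\infty}\frac1n\,\mathbb E\,d(X,M_n(X)).$$
Let $R_{\rm off}$ be its infimum over private mechanisms, and let $R_{\rm on}$ be its infimum over private online mechanisms.

**Problem 2.** Determine $R_{\rm off}$ and find a mechanism that attains it.

**Problem 3.** Determine $R_{\rm on}$ and find a mechanism that attains it.

We solve Problem 1 exactly. We solve Problems 2 and 3 asymptotically, as $\epsilon\to\infty$ with the chain and $k$ fixed.

### 3.3 Background: Existing Mechanisms

For a feasible input $x$, put $w_y=e^{-\epsilon d(x,y)/(2k)}$. The offline mechanism of [1] outputs $y\in\mathcal L_n$ with probability proportional to $w_y$. The permute-and-flip mechanism of [4] outputs it with probability
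$$w_y\int_0^1\prod_{z\in\mathcal L_n\setminus\{y\}}(1-sw_z)\,ds.\tag{2}$$

*Randomized response* on a set of size $N$ outputs a given center with probability $1/(1+(N-1)\lambda)$, and each other element with probability $\lambda/(1+(N-1)\lambda)$. The online mechanism of [1] applies it to $C(y_{t-1})$ with center $x_t$ when $x_t\in C(y_{t-1})$. Otherwise it picks a uniformly random element of $C(y_{t-1})$.

## 4 Optimal Privacy over a Finite Alphabet

This section solves Problem 1. Let $m_i=\binom ni(m-1)^i$. For $r\in\{0,\dots,k-1\}$ and $0\le i\le n$, define
$$f_r(i)=e^{-\epsilon\lceil(i-r)/k\rceil},\qquad p_r(i)=\frac{m_if_r(i)}{\sum_{j=0}^nm_jf_r(j)}.$$

**Mechanism 1 (Staircase Mechanism for Words).** Identify $\Sigma$ with $\mathbb Z_m$. Before reading the input, draw $\ell$ from $p_r$, and draw $z\in\mathbb Z_m^n$ uniformly among words with $\ell$ nonzero symbols. At time $t$, output $y_t=x_t+z_t$.

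**Theorem 1 (Solution to Problem 1).** *Mechanism 1 is online and private for every $r$. For every nondecreasing function $\varphi$, every private mechanism $M:\Sigma^n\to\Sigma^n$ satisfies*
$$m^{-n}\sum_{x\in\Sigma^n}\mathbb E\,\varphi\big(d(x,M(x))\big)\ \ge\ \min_{0\le r<k}\sum_{i=0}^np_r(i)\varphi(i).$$
*With the minimizing $r$, Mechanism 1 attains the right-hand side on every input.*

*Proof:* Given in Appendix A. ∎

Let $E^*=\min_r\sum_i i\,p_r(i)$ be the optimal expected Hamming error.

**Theorem 2.** *With $q=(m-1)\lambda/(1+(m-1)\lambda)$,*
$$nq-\sqrt{2nq(\epsilon+\ln3)}\le E^*\le nq.$$
*For fixed $n,m,k$ and $\epsilon\to\infty$, we have $E^*=(1+o(1))\,e^{-\epsilon}\sum_{i=1}^k i\,m_i$.*

*Proof:* Given in Appendix B. ∎

**Remark 1.** The online mechanism of [1] has error $nq$. It is therefore nearly optimal for very long words. For fixed $n$, its exponent is too small by a factor of $k$.

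## 5 Optimal Private Runs for a Markov Chain

### 5.1 Offline Mechanism

On $\mathcal L_n$, the normalizing constant of the exponential mechanism can drop sharply when one substitution makes the input infeasible. We prevent this by enlarging the set of candidates.

**Definition 3 (Augmented Language).** For $x\in S^n$, let $\mathcal L(x)$ be the set of $y\in S^n$ such that, for each $t\in[n]$, either $y_t\in C(y_{t-1})$ or $(y_{t-1},y_t)=(x_{t-1},x_t)$.

Thus $\mathcal L(x)\supseteq\mathcal L_n$, with equality when $x$ is feasible.

Suppose that $\Delta\lambda\le1/9$. The function $\theta(1-\theta)^2/(1+\theta)$ increases from $0$ to $9/80$ on $[0,1/4]$. We can therefore define $\theta\in(0,1/4]$ and $\xi$ by
$$\frac{\theta(1-\theta)^2}{1+\theta}=\Delta\lambda,\qquad \xi=\frac\theta\Delta.\tag{3}$$
Then $\theta\le\frac{20}9\Delta\lambda$ and $\xi=\lambda(1+O(\Delta\lambda))$.

**Mechanism 2 (Offline Mechanism for Markov Chains).** Fix a default word in $\mathcal L_n$, independently of the input $x$.

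1. Draw $y\in\mathcal L(x)$ with probability $\xi^{d(x,y)}/Z(x)$, where $Z(x)$ is the normalizing constant.
2. If $y$ is infeasible, declare failure. If $y$ is feasible, declare failure with probability $e^{-\epsilon}$.
3. Output the default word on failure, and output $y$ otherwise.

To carry out step 1, let $w_t(s,s')=\xi^{\mathbf 1[s'\ne x_t]}$ for the transitions allowed at time $t$, and let it be zero for the others. Compute $V_n\equiv1$ and $V_{t-1}(s)=\sum_{s'}w_t(s,s')V_t(s')$. Then sample forward with transition probabilities $w_t(s,s')V_t(s')/V_{t-1}(s)$. This takes $O(n|S|\Delta)$ arithmetic operations.

**Theorem 3.** *Let the chain be arbitrary and let $\Delta\lambda\le1/9$. Mechanism 2 is private, and its output $Y$ is feasible. For every $n$, every $x\in\mathcal L_n$, and every $t\in[n]$,*
$$\mathbb P[Y_t\ne x_t]\le\frac{(\Delta-1)\xi}{(1-\theta)^2}+e^{-\epsilon}\le4\Delta e^{-\epsilon/k}.$$
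*For $b\ge n\theta$, we also have $\mathbb P[d(x,Y)\ge b]\le e^{-\epsilon}+(en\theta/b)^b$.*

*Proof:* Given in Appendix C. ∎

**Remark 2.** Consider a chain on $\Delta$ states in which all transitions are feasible. By Theorem 2, as $n\to\infty$ every private mechanism has worst-case error per symbol at least
$$\frac{(\Delta-1)\lambda}{1+(\Delta-1)\lambda}\ge\frac14\min\{1,\Delta\lambda\}.$$
When $\Delta\lambda>1/9$, a constant output matches this up to a constant factor. Hence the minimax error per symbol over chains of degree $\Delta$ is $\Theta(\min\{1,\Delta e^{-\epsilon/k}\})$ for all $\epsilon$, with absolute constants.

**Remark 3.** Mechanism 2 returns an uninformative word with probability $e^{-\epsilon}$, and all our bounds include this cost. If privacy is required only between feasible inputs, the same proof shows that step 2 can be omitted.

We next determine the optimal rate of each individual chain.

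**Theorem 4 (Solution to Problem 2).** *Fix $k$ and an irreducible chain, and let $\epsilon\to\infty$.*

*(a) The optimal offline error rate is*
$$R_{\rm off}=\Theta(e^{-\kappa\epsilon}),\qquad \kappa=\min\left\{\frac gk,\left\lceil\frac g{2k}\right\rceil\right\}.$$
*If $g\le2k$, Mechanism 2 attains this order.*

*(b) If $g<k$, then $R_{\rm off}$ and the error rate of Mechanism 2 both equal $(1+O(\lambda))\,g\alpha\,e^{-g\epsilon/k}$.*

*(c) The offline mechanism of [1] has error rate $(1+o(1))\,g\alpha\,e^{-g\epsilon/(2k)}$. For every $\epsilon$ and every feasible input, the expected error of the mechanism of [4] is at least half that of [1].*

*Proof:* Given in Appendix D. ∎

**Remark 4.** The earlier mechanisms have the optimal exponent only when $2k$ divides $g$. When $g\le k$, they have half of it. The reduction of about 55% reported in [4] is an empirical figure, whereas part (c) concerns exact expectations. For $g>2k$, part (a) uses a separate mechanism, which we do not claim is efficient.

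### 5.2 Online Mechanism

Let the chain be irreducible. After an incorrect transition, an online mechanism must rejoin a trajectory that keeps moving. The time this takes determines the error.

Call two states *compatible* if they lie in the same cyclic class. In an aperiodic chain, all pairs are compatible. Two feasible words occupy compatible states at every time. On compatible pairs, define $h$ by $h(v,v)=0$ and
$$h(u,v)=1+\sum_{v'\in C(v)}P_{vv'}\min_{u'\in C(u)}h(u',v')\qquad(u\ne v),\tag{4}$$
taking the increasing limit of value iteration from zero. This is a stochastic shortest path problem [12]. The value $h(u,v)$ is the least expected time for a pursuer at $u$, who sees each move of the chain before making its own, to meet the chain started at $v$.

The limit is finite. For some $T$, any two compatible states have feasible paths of length $T$ to a common state. A pursuer who repeatedly commits to such a path succeeds in each attempt with probability bounded away from zero. Let $H$ be the maximum of $h$ on compatible pairs, and set $h=\infty$ on other pairs.

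**Mechanism 3 (Online Mechanism for Markov Chains).** At time $t$, let $\sigma_t$ minimize $h(\cdot,x_t)$ over $C(y_{t-1})$, breaking ties in a fixed order. Draw $y_t$ by randomized response on $C(y_{t-1})$ with center $\sigma_t$.

Once $h$ is tabulated, each step takes $O(\Delta)$ operations. Define
$$c=\sum_s\pi(s)\sum_{a,b\in C(s)}P_{sa}\,h(b,a),\qquad K=\sum_s\sum_{a,b\in C(s)}\frac{P_{sa}}{P_{sb}}\,h(b,a).$$

**Theorem 5 (Solution to Problem 3).** *Mechanism 3 is private, and its output is feasible. If $\Delta H\lambda<1$, its error rate is at most $c\lambda/(1-\Delta H\lambda)$. For every $\epsilon>0$, we have $R_{\rm on}\ge c\lambda/(1+2K\lambda)$. Consequently,*
$$R_{\rm on}=c\,e^{-\epsilon/k}+O(e^{-2\epsilon/k}).$$

*Proof:* Given in Appendix E. ∎

**Remark 5.** The lower bound allows unlimited memory and noise that is correlated over time. For arbitrary words, Theorem 1 shows that operating online costs nothing. For Markov chains, it lowers the exponent whenever $\kappa>1/k$.

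## 6 Examples

The numbers below are evaluations of formulas, not simulations.

**Arbitrary words.** Let $m=2$, $n=8$, $k=4$, and $\epsilon=10$. The offline and online mechanisms of [1] have expected errors $1.78$ and $0.61$. Mechanism 1 with $r=0$ has expected error $0.023$.

**Offline release.** Let $\Delta=4$, $k=1$, and $\epsilon=10$. Mechanism 2 has error below $1.9\times10^{-4}$ per symbol on every such chain, whatever its number of states. On the complete four-state chain, the offline mechanism of [1] has error $0.0198$ per symbol, so that of [4] has error at least $0.0099$.

**Online release.** Let the state be the last $\nu$ bits of a fair coin sequence. Then $h(u,v)$ is $\nu$ minus the length of the common suffix of $u$ and $v$, so $c=\nu$. Mechanism 3 applies randomized response to each new bit, and its error rate is $1-(1+\lambda)^{-\nu}$.

Under the online mechanism of [1], the common suffix length is a Markov chain on $\{0,\dots,\nu\}$. Its stationary law satisfies $\mu_{i+1}=\mu_i/2$ for $i\le\nu-2$, and $\mu_\nu=\mu_{\nu-1}/\lambda$. The error rate is therefore
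$$\frac{(2^\nu-1)\lambda}{1+(2^\nu-1)\lambda}.$$
For $\nu=10$ and $\epsilon/k=5$, this is $0.873$, while Mechanism 3 has error rate $0.065$.

## 7 Conclusion

We found the optimal private mechanism for arbitrary words. For every irreducible Markov chain, we found the optimal offline error exponent and the leading term of the optimal online error rate. Three questions remain open: the offline leading constant when $g\ge k$, an efficient optimal mechanism when $g>2k$, and the exact optimum for a given chain at small $\epsilon$.

## Appendix A: Proof of Theorem 1

Mechanism 1 is online because $z$ does not depend on $x$. It has $p(y\mid x)\propto f_r(d(x,y))$, with a normalizing constant independent of $x$. Moving to an adjacent input changes $\lceil(d(x,y)-r)/k\rceil$ by at most one, which proves privacy. Its error has law $p_r$ on every input.

Now let $M$ be private, with average loss $V$. Let $f(i)$ be the average of $p(y\mid x)$ over pairs at distance $i$. Then $\sum_im_if(i)=1$, and
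$$\sum_i\beta_if(i)=0,\qquad\text{where }\beta_i=m_i(\varphi(i)-V).$$

Choose $y$ uniformly, order the positions uniformly, and choose a uniform replacement symbol different from $y_t$ at each position $t$. Let $x^{(i)}$ result from the first $i$ replacements. Then $f(i)=\mathbb E\,p(y\mid x^{(i)})$ and $d(x^{(i)},x^{(j)})=|i-j|$. Hence
$$f(i)\le e^\epsilon f(j)\quad\text{whenever }|i-j|\le k.\tag{5}$$
In particular, $f$ is positive.

Let $b$ be the largest index with $\varphi(b)\le V$. For $b\le i<b+k$, set
$$F(i)=\min\{f(j):b\le j\le\min(i,n)\},$$
and extend $F$ to all integers by $F(i+k)=e^{-\epsilon}F(i)$. By (5), $F(b+k-1)\ge e^{-\epsilon}f(b)=F(b+k)$, so $F$ is nonincreasing.

For $b\le i\le n$, applying (5) in steps of $k$ gives $F(i)\le f(i)$, with equality at $b$. For $\max(0,b-k)\le i<b$, every index in the minimum defining $F(i+k)$ is within $k$ of $i$, so $F(i)=e^\epsilon F(i+k)\ge f(i)$. Steps of $k$ extend this to all $0\le i<b$.

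Since $\beta_i\le0$ for $i\le b$ and $\beta_i>0$ for $i>b$, we obtain $\sum_i\beta_iF(i)\le0$.

Finally, let $\delta_j=F(j)-F(j+1)\ge0$, so that $\delta_{j+k}=e^{-\epsilon}\delta_j$. Grouping $F(i)=\sum_{j\ge i}\delta_j$ by residues modulo $k$ gives
$$F(i)=\frac1{1-e^{-\epsilon}}\sum_{r=0}^{k-1}\delta_rf_r(i).$$
The $\delta_r$ are not all zero, so some $r$ has $\sum_i\beta_if_r(i)\le0$. This says that $\sum_ip_r(i)\varphi(i)\le V$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 1.** *Let the law of $A$ have density $\psi$ with respect to $\mathrm{Bin}(N,q)$. If $\psi(i)\le e^\epsilon\psi(j)$ for all $i\le j$, then $\mathbb EA\ge Nq-\sqrt{2Nq(\epsilon+\ln3)}$.*

*Proof:* Let $B\sim\mathrm{Bin}(N,q)$. By [13], $\mathbb P[B\ge\lfloor Nq\rfloor]\ge1/2$. Since $\mathbb E\psi(B)=1$, it follows that $\psi(i)\le2e^\epsilon$ for all $i\le Nq$. For $s>0$, Jensen's inequality gives
$$e^{s\mathbb E(Nq-A)_+}\le1+2e^\epsilon\,\mathbb Ee^{s(Nq-B)}\le3e^{\epsilon+Nqs^2/2}.$$
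Take logarithms and optimize over $s$. ∎

The density of $p_r$ with respect to $\mathrm{Bin}(n,q)$ is proportional to $f_r(i)\lambda^{-i}$, which varies by a factor of at most $e^\epsilon$. Lemma 1 gives the lower bound. Independent randomized response is private and has error $nq$, so Theorem 1 gives the upper bound.

As $\epsilon\to\infty$, the mean of $p_r$ has a positive limit if $r\ge1$. For $r=0$, it is $e^{-\epsilon}\sum_{i=1}^kim_i+O(e^{-2\epsilon})$. ∎

## Appendix C: Proof of Theorem 3

If $y\in\mathcal L(x)$ and $y_t\ne x_t$, then $y_t\in C(y_{t-1})$. Choosing symbols from left to right therefore gives the following fact.

$(*)$ Given a set $F\subseteq[n]$ and the symbols outside $F$, at most $\Delta^{|F|}$ words of $\mathcal L(x)$ have those symbols and differ from $x$ throughout $F$.

**The normalizing constant.** Fix $t$, and let $T=\{t-1,t,t+1\}\cap[n]$. Let $Z_t(x)$ be the total weight $\xi^{d(x,y)}$ of the words $y\in\mathcal L(x)$ that agree with $x$ on $T$.

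If $x'$ differs from $x$ only at $t$, then $Z_t(x')=Z_t(x)$. Indeed, replacing $y_t$ by $x'_t$ is a weight-preserving bijection, because the two affected transitions are those of the input and are always allowed.

Given $y\in\mathcal L(x)$, let $F$ be the union of the bursts between $x$ and $y$ that meet $T$. Reset $y$ to $x$ on $F$. Bursts are maximal, so every altered transition becomes a transition of $x$. The new word is thus counted in $Z_t(x)$, and its weight is $\xi^{-|F|}$ times that of $y$.

The set $F$ consists of a possibly empty interval ending at $t-1$, possibly the point $t$, and a possibly empty interval starting at $t+1$. By $(*)$,
$$Z_t(x)\le Z(x)\le Z_t(x)\sum_F\theta^{|F|}\le Z_t(x)\,\frac{1+\theta}{(1-\theta)^2}.$$
So one substitution in $x$ changes $Z(x)$ by a factor of at most $(1+\theta)/(1-\theta)^2$.

**Privacy.** Treat failure as a separate output $\bot$. Each $y\in\mathcal L_n$ has probability $(1-e^{-\epsilon})\xi^{d(x,y)}/Z(x)$. By (3), one substitution changes this by a factor of at most
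$$\frac{1+\theta}{\xi(1-\theta)^2}=e^{\epsilon/k}.$$
Hence $k$ substitutions change it by at most $e^\epsilon$. The probability of $\bot$ lies in $[e^{-\epsilon},1]$ for every input, so it also changes by a factor of at most $e^\epsilon$. Replacing $\bot$ by the default word is post-processing, and it makes every output feasible.

**Accuracy.** Let $x$ be feasible, and let $y$ be the word drawn in step 1. A given interval of length $j$ can be filled as a burst in at most $(\Delta-1)\Delta^{j-1}$ ways. Resetting it to $x$ multiplies the weight by $\xi^{-j}$. Therefore
$$\mathbb P[\text{the interval is a burst}]\le(\Delta-1)\xi\,\theta^{j-1}\le\theta^j.\tag{6}$$
At most $j$ intervals of length $j$ contain $t$, so
$$\mathbb P[y_t\ne x_t]\le\frac{(\Delta-1)\xi}{(1-\theta)^2}.\tag{7}$$
Failure adds at most $e^{-\epsilon}\le\lambda$. Also, $\xi/(1-\theta)^2\le\frac{20}9\cdot\frac{16}9\lambda\le4\lambda$. This proves the first bound.

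For the tail bound, $(*)$ and $Z(x)\ge1$ give $\mathbb Ez^{d(x,y)}\le(1+z\theta)^n$ for $z\ge1$. Apply Markov's inequality with $z=b/(n\theta)$ and add the failure probability. ∎

## Appendix D: Proof of Theorem 4

The *window at $t$* is $\{t,\dots,t+g+1\}$, for $0\le t\le n-g-1$. By irreducibility, the expected number of windows in which $X$ reads a given path $v$ is $n\pi(v_0)P(v)+o(n)$.

### D.1 Mechanism 2 and the earlier mechanisms

Draw $y\in\mathcal L_n$ with probability proportional to $\xi^{d(x,y)}$. Bounds (6) and (7) hold for any $\xi$ with $\theta=\Delta\xi<1$.

Suppose $(u,v)\in\mathcal D$ and $x$ reads $v$ in some window. Exchanging $u$ and $v$ in that window and using (7) gives
$$\mathbb P[y\text{ reads }u]=\xi^g\,\mathbb P[y\text{ reads }v]=\xi^g(1-O(\xi)).$$
By (6), bursts longer than $g$ contribute $O(n\xi^{g+1})$ to the expected error, and bursts containing $n$ contribute $O(1)$. The error rate is therefore $g\alpha\xi^g(1+O(\xi))$.

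With $\xi$ from (3), Mechanism 2 has error rate at most
$$g\alpha\lambda^g(1+O(\lambda))+\lambda^k.$$
This gives the upper bound in (b), and the upper bound in (a) for $g\le2k$. Taking $\xi=e^{-\epsilon/(2k)}$ gives the first claim of (c).

For permute-and-flip, put $\Phi(s)=\prod_{z\ne x}(1-sw_z)$, so that $p(x\mid x)=\int_0^1\Phi$. For $y\ne x$, the integrand in (2) lies between $(1-s)\Phi(s)$ and $\Phi(s)$. The upper estimate gives $p(y\mid x)\le w_yp(x\mid x)$, and hence $p(x\mid x)\ge1/\sum_zw_z$. Both $1-s$ and $\Phi$ are nonincreasing, so Chebyshev's integral inequality gives
$$p(y\mid x)\ge\frac{w_y}2\int_0^1\Phi\ge\frac{w_y}{2\sum_zw_z}.$$
This completes (c).

### D.2 A lower bound from many detours

Let $Y$ be the output of any private mechanism on $X$, and put $\mathcal E=\mathbb Ed(X,Y)$.

Fix $(u,v)\in\mathcal D$ and a residue class modulo $g+1$. Windows starting in this class overlap only at their endpoints. Let $I$ be the set of these windows in which $Y$ reads $u$ and $X$ reads $u$ or $v$. Let $B\subseteq I$ be those in which $X$ reads $v$.

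Condition on $Y$, on $I$, and on $X$ outside the interiors of the windows in $I$. Each subset $B\subseteq I$ determines a feasible input $x^B$ consistent with this conditioning. Its conditional probability is proportional to $\gamma^{|B|}p(Y\mid x^B)$, where $\gamma=P(v)/P(u)$.

Let $f(i)$ be the average of $p(Y\mid x^B)$ over $|B|=i$. Averaging (1) over nested pairs of subsets gives
$$f(i)\le e^\epsilon\lambda^{-g(j-i)}f(j)\qquad(i\le j).$$
The conditional law of $|B|$ has density proportional to $f(i)\lambda^{-gi}$ with respect to $\mathrm{Bin}(|I|,q_{uv})$, where $q_{uv}=\gamma\lambda^g/(1+\gamma\lambda^g)$. Lemma 1 applies and yields
$$\mathbb E|B|\ge q_{uv}\,\mathbb E|I|-\sqrt{2n(\epsilon+\ln3)}.$$

Each error lies in at most $g+2$ windows. Hence the sum of $\mathbb E|I|$ over the residue classes is at least $n\pi(u_0)P(u)-(g+2)\mathcal E-o(n)$.

The interior of each window in $B$ is a burst of length $g$, and different choices of window and detour give different bursts. Therefore
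$$\mathcal E\ge g\sum_{(u,v)\in\mathcal D}q_{uv}\big(n\pi(u_0)P(u)-(g+2)\mathcal E\big)-o(n).$$
Rearranging and letting $n\to\infty$ gives $R_{\rm off}\ge(1-O(\lambda^g))\,g\alpha\lambda^g$ for every $g$. This completes (b).

### D.3 A lower bound from one detour

Fix $(u,v)\in\mathcal D$. Let $x^u$ and $x^v$ be feasible words that read $u$ and $v$ in the window at $t$ and agree elsewhere. Some word $z\in S^n$ is within distance $\lceil g/2\rceil$ of both.

On input $z$, the events $\{Y_{t+1}\ne u_1\}$ and $\{Y_{t+1}\ne v_1\}$ have probabilities summing to at least one. By (1),
$$\mathbb P_{x^u}[Y_{t+1}\ne u_1]+\mathbb P_{x^v}[Y_{t+1}\ne v_1]\ge e^{-\epsilon\lceil g/(2k)\rceil}.$$
Averaging over the symbols outside the window and summing over $t$ gives
$$R_{\rm off}\ge\pi(u_0)\min\{P(u),P(v)\}\,e^{-\epsilon\lceil g/(2k)\rceil}.$$
Together with Section D.2, this proves the lower bound in (a).

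### D.4 The upper bound when $g>2k$

Let $r=\lceil g/(2k)\rceil-1$. Then $r\ge1$, $g>2rk$, and $\kappa=r+1$. Identify $S$ with $\mathbb Z_m$, and set
$$A=(8m^2)^k,\qquad C_0=1+(r+1)A^r,\qquad \omega=C_0e^{-\epsilon}.$$
Take $\epsilon$ large enough that $A\omega\le1/2$, and take $n>g$.

Write $x^\circ$ for the prefix of $x$ of length $n-g$. For $z\in\mathbb Z_m^{n-g}$, let $\rho(z)$ be the least number of intervals of length at most $2g$ that cover the support of $z$. This function is symmetric and subadditive.

A burst between feasible words that meets $[n-g]$ has some length $l\ge g$, and it is covered by $\lceil l/(2g)\rceil\le l/g$ such intervals. Hence
$$d(x',x'')\ge g\,\rho(x'^\circ-x''^\circ)\qquad(x',x''\in\mathcal L_n).\tag{8}$$

For $0\le j\le r$, let $G_j$ be the probability distribution on $\mathbb Z_m^{n-g}$ proportional to $\omega^{(r+1-j)\rho(z)}$. Subadditivity gives
$$G_j(y-w)\le\omega^{-(r+1-j)\rho(w-w')}\,G_j(y-w').\tag{9}$$

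For $x\in S^n$ and $w\in\mathcal L_{n-g}$, define
$$D(x,w)=\min\big\{\lceil d(x,x')/k\rceil:x'\in\mathcal L_n,\ x'^\circ=w\big\},\qquad \ell(x)=\min_wD(x,w).$$
The mechanism draws either a pair $(j,y)$ or the symbol $\bot$, with probabilities proportional to
$$W(j,y\mid x)=\max_w\,\omega^{|D(x,w)-j|}\,G_j(y-w),\qquad W(\bot\mid x)=\omega^{(r+1-\ell(x))_+}.$$
Thus inputs farther from $\mathcal L_n$ favor noisier levels $j$. We show that the total weight lies in $[1,C_0]$. Write $\ell=\ell(x)$.

*Levels $j\ge\ell$.* Let $\hat w$ attain $\ell$. For $w\ne\hat w$, put $\rho=\rho(w-\hat w)\ge1$. By (8) and the triangle inequality, $k(D(x,w)+\ell)\ge g\rho>2rk\rho$. So
$$D(x,w)-j\ge2r\rho+1-\ell-j\ge(j-\ell)+(r+1-j)\rho.$$
The last inequality holds because the difference of its sides is $(r-1+j)(\rho-1)+(r-j)\ge0$. By (9), the maximum defining $W$ is attained at $\hat w$, and
$$W(j,y\mid x)=\omega^{j-\ell}\,G_j(y-\hat w).\tag{10}$$
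This level has total weight $\omega^{j-\ell}\le1$.

*Levels $j<\ell$.* Here
$$W(j,y\mid x)=\omega^{-j}\max_{x'\in\mathcal L_n}\omega^{\lceil d(x,x')/k\rceil}\,G_j(y-x'^\circ).$$
Fix a feasible word $\hat x$ nearest to $x$, and let $E$ be the set of positions where they differ.

Given $x'$, reset it to $\hat x$ on all bursts between $x'$ and $\hat x$ that miss $E$. Call the result $x''$, and put $\rho=\rho(x'^\circ-x''^\circ)$. By (8),
$$d(x,x'')=d(x,x')-d(x',x'')\le d(x,x')-2rk\rho.$$
The exponent of $\omega$ therefore falls by at least $2r\rho\ge(r+1)\rho$. By (9), the term for $x''$ is at least the term for $x'$. So we may restrict the maximum to words $x'$ all of whose bursts with $\hat x$ meet $E$.

We count such words with $\lceil d(x,x')/k\rceil=i$. If one exists, then $i\ge\ell$ and $|E|\le ik$. Outside $E$, the word $x'$ differs from $\hat x$ in at most $ik$ positions, which form intervals adjacent to points of $E$. These intervals are specified by $2|E|$ nonnegative lengths with sum at most $ik$, giving at most $2^{3ik}$ choices. The symbols on these intervals and on $E$ have at most $m^{2ik}$ choices. There are thus at most $A^i$ such words.

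Bounding the maximum by the sum over these words gives
$$\sum_yW(j,y\mid x)\le\omega^{-j}\sum_{i>j}(A\omega)^i\le A^j.$$

*Privacy.* The two cases show that the total weight is at most $C_0$. It is at least one, because level $\ell$ has weight one if $\ell\le r$, and $\bot$ has weight one otherwise.

Moving to an adjacent input changes each $D(x,w)$ and $\ell(x)$ by at most one. Each weight then changes by a factor of at most $1/\omega$, and each probability by a factor of at most $C_0/\omega=e^\epsilon$.

*Accuracy.* On drawing $(j,y)$, output a feasible word whose prefix is nearest to $y$. On drawing $\bot$, output a fixed feasible word.

Let $x$ be feasible. By (10), the pair $(j,y)$ has probability at most $\omega^jG_j(y-x^\circ)$, and it causes error at most $g+2d(y,x^\circ)$. The symbol $\bot$ has probability at most $\omega^{r+1}$.

If $z_t\ne0$, set $z$ to zero on an interval containing $t$ from a minimal cover. This lowers $\rho(z)$ by at least one, and each resulting word arises from at most $m^{4g}$ words $z$. Hence $G_j\{z:z_t\ne0\}\le m^{4g}\omega^{r+1-j}$.

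The expected error is therefore at most
$$g+n\big(1+2(r+1)m^{4g}\big)\omega^{r+1}.$$
The error rate is $O(e^{-(r+1)\epsilon})$, which completes (a). ∎

## Appendix E: Proof of Theorem 5

**Privacy.** The output is feasible by construction. For a fixed feasible $y$, the probability $p(y\mid x)$ is a product of $n$ factors. The $t$-th factor depends on $x$ only through $x_t$, and changing $x_t$ changes it by a ratio of at most $1/\lambda$. Adjacent inputs therefore give a ratio of at most $\lambda^{-k}=e^\epsilon$.

For the rest of the proof, let $h_t=h(Y_t,X_t)\in[0,H]$ and $\mathcal E=\mathbb Ed(X,Y)$. Let $\mathcal F_t$ be generated by $X$ and $Y$ up to time $t$. For any online mechanism, the law of $X_t$ given $\mathcal F_{t-1}$ is the row of $P$ at $X_{t-1}$.

**Upper bound.** Mechanism 3 outputs each state other than $\sigma_t$ with probability at most $\lambda$. If $Y_{t-1}\ne X_{t-1}$, then (4) gives
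$$\mathbb E[h_t\mid\mathcal F_{t-1}]\le h_{t-1}-1+\Delta H\lambda.$$
If $Y_{t-1}=X_{t-1}=s$, then $h_{t-1}=0$ and $\sigma_t=X_t$, so
$$\mathbb E[h_t\mid\mathcal F_{t-1}]\le\lambda\sum_{a,b\in C(s)}P_{sa}h(b,a).$$
Run the chain and the mechanism for one extra step, and sum over $t\le n+1$. This gives
$$0\le\mathbb Eh_{n+1}\le-(1-\Delta H\lambda)\mathcal E+nc\lambda+o(n),$$
which is the claimed bound.

**Lower bound.** Consider any private online mechanism with feasible outputs. For $a,b\in C(s)$, define the event
$$E_t(s,a,b)=\{X_{t-1}=Y_{t-1}=s,\ X_t=a,\ Y_t=b\}.$$

*Step 1: deviations must be repaired.* If $Y_{t-1}\ne X_{t-1}$, then feasibility and (4) give $\mathbb E[h_t\mid\mathcal F_{t-1}]\ge h_{t-1}-1$. On $E_t(s,a,b)$, we have $h_{t-1}=0$ and $h_t=h(b,a)$. Summing over $t\in[n]$ gives
$$\mathcal E+H\ge\sum_s\sum_{a,b\in C(s)}h(b,a)\sum_t\mathbb P[E_t(s,a,b)].\tag{11}$$

*Step 2: a bounded submartingale.* Privacy allows a single substitution to change a probability by $e^\epsilon$. We show that, on average over time, the effective factor is only $e^{\epsilon/k}$.

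For $x,y\in S^t$, let $p_t(y\mid x)$ be the law of the first $t$ outputs. It satisfies (1), as one sees by giving two inputs a common suffix and summing over later outputs. Define its Lipschitz envelope, as in [14], by
$$\bar p_t(y\mid x)=\max_{x'\in S^t}\lambda^{d(x,x')}p_t(y\mid x').$$
By (1), $p_t\le\bar p_t\le e^\epsilon p_t$. For $x,y\in S^{t-1}$ and symbols $a,b$, we also have
$$\bar p_t(yb\mid xa)\ge\lambda\,\bar p_t(yb\mid xb),\qquad \sum_{b'}\bar p_t(yb'\mid xa)\ge\bar p_{t-1}(y\mid x).\tag{12}$$
The first inequality follows from the triangle inequality. For the second, let $x'$ attain $\bar p_{t-1}(y\mid x)$, and use the candidate $x'a$ in every term.

Let $Q_t=\bar p_t/p_t$, evaluated at the first $t$ symbols of $Y$ and $X$, with $Q_0=1$. Then $1\le Q_t\le e^\epsilon$, and the second inequality in (12) shows that $Q_t$ is a submartingale. Hence
$$\sum_{t=1}^n\mathbb E(Q_t-Q_{t-1})^2\le\sum_{t=1}^n\big(\mathbb EQ_t^2-\mathbb EQ_{t-1}^2\big)\le e^{2\epsilon}.$$
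Put $U_t=Q_t/Q_{t-1}$. Since $Q_{t-1}\ge1$, the Cauchy–Schwarz inequality gives
$$\sum_{t=1}^n\mathbb E|U_t-1|\le e^\epsilon\sqrt n.\tag{13}$$

*Step 3: deviations must occur.* On a history $(x,y)$ of length $t-1$ that ends at $(s,s)$,
$$\mathbb E\big[U_t\mathbf 1_{E_t(s,a,b)}\mid\mathcal F_{t-1}\big]=P_{sa}\,\frac{\bar p_t(yb\mid xa)}{\bar p_{t-1}(y\mid x)}.$$
The first inequality in (12) therefore yields
$$\mathbb E\big[U_t\mathbf 1_{E_t(s,a,b)}\big]\ge\lambda\frac{P_{sa}}{P_{sb}}\,\mathbb E\big[U_t\mathbf 1_{E_t(s,b,b)}\big].$$
Sum over $t$. By (13), replacing $U_t$ by $1$ changes each side by $o(n)$. Moreover,
$$\sum_t\mathbb P[E_t(s,b,b)]\ge\sum_t\mathbb P[X_{t-1}=s,X_t=b]-2\mathcal E=n\pi(s)P_{sb}-2\mathcal E+o(n).$$
Substituting into (11) gives $\mathcal E\ge\lambda(nc-2K\mathcal E)-o(n)$. Dividing by $n$ and letting $n\to\infty$ proves $R_{\rm on}\ge c\lambda/(1+2K\lambda)$. ∎
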